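# Slow convergence of relaxation schemes for the joint spectral radius of a fixed pair of rational matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kozyakin's max-relaxation and linear relaxation procedures enclose the joint spectral radius of an irreducible matrix set between convergent bounds. For each $\beta>0$ we construct one irreducible pair of rational matrices of size $m\le\beta+260$ on which max-relaxation, started from the maximum norm with any homogeneous monotone averaging function, has error at least $cn^{-2/\beta}$ at every step $n$. On the same data linear relaxation has error $O(n^{-1/2})$, although its norms approach their limit no faster than $n^{-2/\beta}$. The lower bound also holds for the unrelaxed procedure, which is monotone for this pair. A monotone unrelaxed procedure always has error $O(n^{-2/m})$, so for that procedure the size of our matrices is optimal up to an additive constant.

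**AMS Subject Classification:** 15A18; 15A60; 65F15

## 1. Introduction

Let $\mathscr A=\{A_i\}$ be a finite set of real $m\times m$ matrices. For a word $w=i_1\ldots i_n$ of length $|w|=n$ put $A_w=A_{i_n}\cdots A_{i_1}$. The number
$$\rho=\rho(\mathscr A)=\lim_{n\to\infty}\max_{|w|=n}\|A_w\|^{1/n}$$
is the *joint spectral radius* of $\mathscr A$ [14]. The set $\mathscr A$ is *irreducible* if its only common invariant subspaces are $\{0\}$ and $\mathbb R^m$. For a seminorm $N$ on $\mathbb R^m$ write
$$(TN)(x)=\max_iN(A_ix).$$

**Theorem 1.1 (Barabanov [2]).** *For an irreducible set $\mathscr A$, a number $\rho$ equals $\rho(\mathscr A)$ if and only if $TN=\rho N$ for some norm $N$.*

Such a norm is called a *Barabanov norm*. Kozyakin proposed two iterations that converge to one, linear relaxation [10] and max-relaxation [11]. Both give two-sided bounds for $\rho$ at each step. They performed about equally well in his tests with $2\times2$ matrices. The last section of [10] leaves three matters open: the rate of convergence of the bounds, the accuracy of the norms, and the choice between the two procedures. Max-relaxation was developed further in [12].

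Linear relaxation is a Krasnosel'skii–Mann iteration, so the estimate of Cominetti, Soto and Vaisman [5] bounds its error by $O(n^{-1/2})$ in every dimension. Gaubert and Stott [7] used this argument for a related scheme with nonnegative matrices. On the negative side, boundedness of matrix products is undecidable [4], and stable matrix sets of a fixed size may require arbitrarily complicated Lyapunov functions [1]. These negative results vary the matrices. They do not give a rate for an iteration applied to one matrix set.

In this paper the matrices are fixed, there are two of them, and their entries are rational. We show that max-relaxation, started from the maximum norm with a homogeneous monotone averaging function, can then need $c\,\varepsilon^{-(m-260)/2}$ steps to reach accuracy $\varepsilon$, for all small $\varepsilon$ and arbitrarily large $m$. Hence its convergence theorem cannot be supplemented by any power rate with an exponent independent of the dimension, even if the constant may depend on the pair. The same pair gives lower bounds for the norms of linear relaxation, for the unrelaxed iteration and for the invariant polytope construction of [9].

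Simulating automata by matrix products is a familiar idea [4], as is testing equalities by squared differences [13]. We also use synchronizing codes [8] and minimal representations of rational series [3]. The difficulty here is economy of dimension. The usual passage from many matrices to two multiplies the dimension, whereas we can afford only a bounded number of additional coordinates.

Section 2 describes the procedures and states the main result, which is proved in Section 3. Section 4 gives the upper estimate for the unrelaxed procedure. Section 5 contains some consequences and limitations.

## 2. Iteration schemes and the main result

The operator $T$ is monotone, positively homogeneous and subadditive, and it commutes with finite pointwise maxima. Let $\mathscr A$ be irreducible and let $N_0$ be a norm. Once $N_n$ is known, each procedure computes
$$\rho_n^+=\max_{x\ne0}\frac{TN_n(x)}{N_n(x)},\qquad \rho_n^-=\min_{x\ne0}\frac{TN_n(x)}{N_n(x)}$$
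and defines the next norm by one of the following rules.

**LR:** *fix a vector $e$ with $N_0(e)=1$ and numbers $0<\lambda^-\le\lambda^+<1$, choose $\lambda_n\in[\lambda^-,\lambda^+]$, and put*
$$N_{n+1}=\lambda_nN_n+(1-\lambda_n)\gamma_n^{-1}TN_n,\qquad \gamma_n=TN_n(e).$$

**MR:** *fix an averaging function $\gamma$ and put*
$$N_{n+1}=\max\{N_n,\gamma_n^{-1}TN_n\},\qquad \gamma_n=\gamma(\rho_n^-,\rho_n^+).$$

An *averaging function* is a continuous function of $t,s>0$ which lies strictly between its arguments when they differ and satisfies $\gamma(t,t)=t$. We call it *homogeneous* if $\gamma(ct,cs)=c\gamma(t,s)$ for $c>0$, and *monotone* if it is nondecreasing in each argument. The three functions proposed in [10, 11], namely the arithmetic, geometric and harmonic means, have both properties.

**Theorem 2.1 (Kozyakin [10, 11]).** *In both procedures $\rho_n^-$ is nondecreasing, $\rho_n^+$ is nonincreasing, and both tend to $\rho$. The norms $N_n$, normalized at a fixed nonzero vector, converge to a Barabanov norm uniformly on bounded sets.*

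The rule LR with $\lambda_n\equiv0$ is the *direct*, or unrelaxed, *procedure*. It need not converge, but $\rho_n^\pm$ are still monotone bounds for $\rho$. We call the direct procedure *monotone* if $\rho_n^-=\rho$ for some $n$, that is, if the norms $\rho^{-n}T^nN_0$ are eventually nondecreasing. Finally, the *eccentricity* $\operatorname{ecc}(N,N')$ is the ratio of the maximum of $N/N'$ to its minimum.

**Theorem 2.2.** *For every $\beta>0$ there is an irreducible pair of rational $m\times m$ matrices, with $m\le\beta+260$ and $\rho=1$, and a Barabanov norm $N^*$ for it, such that the following statements hold for the initial norm $N_0(x)=\max_j|x_j|$ and all $n\ge1$.*

*(a) For every homogeneous monotone averaging function the MR-procedure satisfies*
$$\rho_n^+-\rho\ge cn^{-2/\beta}.\tag{1}$$

*(b) The direct procedure is monotone, converges to a multiple of $N^*$, and satisfies (1).*

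*(c) The LR-procedure converges to a multiple of $N^*$ and satisfies*
$$\rho_n^+-\rho_n^-\le Cn^{-1/2},\qquad \operatorname{ecc}(N_n,N^*)\ge1+cn^{-2/\beta}.$$

*The constants $c,C>0$ may depend on $\beta$ and on the parameters of the procedure, but not on $n$.*

## 3. Proof of the main result

Put $d=\lfloor\beta\rfloor+1$ and fix a rational $\mu$ with $2^{-d/\beta}\le\mu<1/2$. It suffices to find rational matrices $A_0,A_1$ of size $m\le d+259$ and a rational linear functional $\phi$ for which the following assertions hold.

**A1:** *the pair is irreducible, $\phi A_0=\phi$, and $N^*(x)=\sup_w|\phi(A_wx)|$ is finite and is a norm.*

**A2:** *the functionals $\phi$, $\phi A_1$, $\phi A_1^2$ and $\xi=\phi A_1^3$ are linearly independent, $\xi A_0=0$, $\xi A_1=\phi/2$, and $\xi(x_*)=N^*(x_*)=1$ for some vector $x_*$.*

**A3:** *there are numbers $\varepsilon_L=\varepsilon_0\mu^{2L}$, where $0<\varepsilon_0<1$, and vectors $x_L$, $L\ge1$, such that $\xi(x_L)=0$, $N^*(x_L)=1$, and for every word $w$*
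$$\text{either}\quad|\phi(A_wx_L)|\le1-\varepsilon_L,\qquad\text{or}\quad\phi(A_wx_L)=1\ \text{ and }\ |w|\ge2^{dL}.$$

Sections 3.1–3.3 deduce the theorem from these assertions. Sections 3.4–3.7 construct the pair.

### 3.1. Choice of coordinates and the direct procedure

Since $\phi A_0=\phi$, the empty word may be omitted from the definition of $N^*$. Thus $TN^*=N^*$ and $\rho=1$. For the same reason $T^n|\phi|=\max_{|w|\le n}|\phi A_w|$.

Start a list $\psi_1,\psi_2,\ldots$ with the four functionals of A2. As long as some $\psi_kA_j$ lies outside the span of the list, append it. By irreducibility this process ends with a basis $\psi_1,\ldots,\psi_m$ of the dual space. Each $\psi_k$ equals $\phi A_w$ for a word with $|w|<m$. Each $\psi_k$, including $\phi=\phi A_0$, also has the form $\psi_lA_j$. Hence the norm $M=\max_k|\psi_k|$ satisfies
$$|\phi|\le M\le TM\le N^*,$$
and the norms $P_n=T^nM$ increase to $N^*$.

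As coordinates we take the functionals $\psi_k$, with $\xi$ replaced by $2\xi$. The matrices remain rational, and the maximum norm becomes
$$N_0=\max\{2|\xi|,M\}.$$
By A2 we have $T(2|\xi|)=|\phi|$. Therefore $T^nN_0=P_n$ for $n\ge1$.

**Lemma 3.1.** *There is $c>0$ such that for each $n\ge1$ one can find $L\ge1$ and $k\ge n$ with*
$$\varepsilon_L\ge cn^{-2/\beta},\qquad P_k(x_L)\le1-\varepsilon_L,\qquad P_{k+1}(x_L)=1.$$

*Proof.* Take the least $L$ with $2^{dL}>n+m$. The choice of $\mu$ gives $\varepsilon_L\ge\varepsilon_0\mu^2(n+m)^{-2/\beta}$.

The number $P_j(x_L)$ is a maximum of numbers $|\phi(A_wx_L)|$ with $|w|<j+m$. By A3 it is either at most $1-\varepsilon_L$ or equal to $1$. The first case occurs for $j=n$. The second occurs for large $j$, because $P_j(x_L)\to1$. Let $k$ be the last index of the first kind. ∎

For $n\ge1$ the norms of the direct procedure are multiples of $P_n$. So $\rho_n^-=1$ and $\rho_n^+\ge\rho_k^+\ge(1-\varepsilon_L)^{-1}$. This proves (b).

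### 3.2. The sequence $\{\gamma_n\}$ in the MR-procedure

We show that the rule for choosing $\gamma_n$ eventually makes max-relaxation imitate the direct procedure. Put
$$M_0=M,\qquad M_{n+1}=\max\{M_n,\gamma_n^{-1}TM_n\},\qquad \Lambda_n=\prod_{j<n}\max\{1,\gamma_j^{-1}\}.$$
Induction gives
$$M_n\le TM_n,\qquad \Lambda_nM\le M_n\le\Lambda_nN^*.\tag{2}$$
Since $T(2|\xi|)=|\phi|\le TM_n$, a second induction gives
$$N_n=\max\{2|\xi|,M_n\},\qquad TN_n=TM_n.\tag{3}$$

**Lemma 3.2.** *For all $n$ we have $\rho_n^-=\Lambda_n/2$. There is $n_0\ge0$ such that $\gamma_n>1$ for $n<n_0$ and $\gamma_n\le1$ for $n\ge n_0$.*

*Proof.* Suppose that $\Lambda_n\le2$, which is true for $n=0$. By (2) we have $M_n\ge\Lambda_n|\xi|$, and so by (3)
$$TN_n\ge M_n\ge\tfrac12\Lambda_nN_n.$$
As $M(x_*)=N^*(x_*)=1$, we also have $TN_n(x_*)=\Lambda_n$ and $N_n(x_*)=2$. Hence $\rho_n^-=\Lambda_n/2$. Then $\Lambda_{n+1}=\max\{\Lambda_n,2\rho_n^-/\gamma_n\}\le2$, which completes the induction.

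If all $\gamma_n$ exceeded $1$, then $\rho_n^-\equiv1/2$, contrary to Theorem 2.1. If $\gamma_n\le1$ for some $n$, then
$$\rho_{n+1}^-=\rho_n^-/\gamma_n,\qquad \rho_{n+1}^+\le\rho_n^+\le\rho_n^+/\gamma_n.$$
Monotonicity and homogeneity now yield $\gamma_{n+1}\le\gamma(\rho_n^-,\rho_n^+)/\gamma_n=1$. ∎

Let $b=\max_{j<n_0}\gamma_j^{-1}<1$, with $b=0$ if $n_0=0$. For $j<n_0$ we have $TM_j\le N^*$, so $M\le M_{n_0}\le\max\{M,bN^*\}$. For $n\ge n_0$ we have $M_{n+1}=\gamma_n^{-1}TM_n$. Consequently
$$P_j\le\Lambda_{n_0+j}^{-1}M_{n_0+j}\le\max\{P_j,bN^*\},\qquad j\ge0.$$
Given $n$, take $L$ and $k$ from Lemma 3.1. Using (3) and $\xi(x_L)=0$, we obtain
$$\rho_n^+\ge\rho_{n_0+k}^+\ge\frac{TM_{n_0+k}(x_L)}{M_{n_0+k}(x_L)}\ge\frac1{\max\{1-\varepsilon_L,b\}}\ge1+\min\{\varepsilon_L,1-b\}.$$
This proves (a).

### 3.3. The LR-procedure

Up to positive factors, the norms of this procedure are given by
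$$\tilde N_0=N_0,\qquad \tilde N_{n+1}=(1-\alpha_n)\tilde N_n+\alpha_nT\tilde N_n,\qquad \alpha_n=\frac{1-\lambda_n}{\lambda_n\gamma_n+1-\lambda_n}.$$
The numbers $\alpha_n$ are bounded away from $0$ and $1$, because $\gamma_n\in[\rho_0^-,\rho_0^+]$.

Theorem 1 of [5] concerns such iterations of a nonexpansive self-map $T$ of a convex set of diameter $D$ in a normed space. It states that
$$\|T\tilde N_n-\tilde N_n\|\le D\Big(\pi\sum_{j<n}\alpha_j(1-\alpha_j)\Big)^{-1/2}.$$
Our operator $T$ is nonexpansive for $\|F\|=\sup_{x\neq0}|F(x)|/N^*(x)$. It preserves the convex set of norms lying between any two fixed positive multiples of $N^*$. Thus $\rho_n^+-\rho_n^-=O(n^{-1/2})$.

Put $\tau_n=\prod_{j<n}(1-\alpha_j)$. Subadditivity of $T$ and the equality $TN_0=P_1$ give by induction
$$M\le\tilde N_n\le\tau_nN_0+(1-\tau_n)P_n.\tag{4}$$
Every limit point $N$ of $\{\tilde N_n\}$ is a Barabanov norm by Theorem 2.1, and $M\le N\le N^*$ by (4). Then $N=T^jN\ge P_j$ for all $j$, so $N=N^*$.

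Finally, take $L$ from Lemma 3.1. Since $N_0(x_L)=M(x_L)$, inequality (4) gives $\tilde N_n(x_L)\le1-\varepsilon_L$ and $\tilde N_n(x_*)\ge1$. The norm $N^*$ equals $1$ at both points, and (c) follows.

### 3.4. A counter made of six matrices

We shall store a counter with $dL$ binary digits in $d$ coordinates. The switching sequence has to guess the stored digits. The matrices write down the successor of the guess and deduct the squared error of the guess from the vector. Only the sum of the squares is needed, so the check takes a bounded number of extra coordinates.

Put
$$\theta=\frac{2d-1}{2d+1},\qquad f(i)=\frac{i\theta^i}{d\theta^d},\quad i=0,1,\ldots$$
The sequence $f(i)$ increases strictly up to $f(d)=1$ and then decreases strictly. Fix a rational $\eta\in(0,1/2]$ such that $f(i)\le1-\eta$ for $i\ne d$, and put $\kappa=\eta/(20d)$.

For a finite, possibly empty, string $s=\sigma_1\ldots\sigma_l$ of signs $\pm1$ define
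$$[s]=\kappa\sum_{j=1}^l\sigma_j\mu^{j-1}.$$
Then $|[s]|\le2\kappa$. If $s$ has length $L$ and $t\ne s$ is a string of any length, then
$$|[s]-[t]|\ge\kappa(1-2\mu)\mu^L.\tag{5}$$
Indeed, pad both strings with zeros and let $j\le L+1$ be the first position at which they differ. If one string has ended there, the difference is at least $\kappa\mu^{j-1}(1-\frac{\mu}{1-\mu})$ in modulus. Otherwise it is at least twice that number.

A *configuration* is a tuple $(i,\chi,u,g,h)$ with an integer $i\ge0$, a carry bit $\chi\in\{0,1\}$ and real $u,g,h$. A letter $\mathtt S$ and two letters $\sigma=\pm1$ act on configurations by
$$\begin{aligned}
\mathtt S&:\ (i,\chi,u,g,h)\mapsto(i+1,\chi,\kappa,0,0),\\
\sigma&:\ (i,\chi,u,g,h)\mapsto\big(i,\tfrac{1+\sigma}2\chi,\ \mu u,\ g+\sigma u,\ h+\sigma'u\big),\qquad \sigma'=(1-2\chi)\sigma.
\end{aligned}\tag{6}$$
The twelve functions
$$\theta^ip,\quad \theta^i\chi p,\qquad p\in\{1,\ i,\ u,\ u^2,\ ug,\ uh\},$$
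are linearly independent. Since $\chi^2=\chi$, their span $\mathcal F$ is invariant under the substitutions (6). Take their values as coordinates in $W=\mathbb R^{12}$. Each configuration then becomes a vector of $W$, the substitutions become rational linear maps of $W$, and each $F\in\mathcal F$ becomes a linear functional $\langle F\rangle$ on $W$. Let $a\in W$ be the vector of the configuration $(0,1,0,0,0)$.

Put $X=W\oplus Z\oplus\Omega$, where

- $Z=\mathbb R^{d+3}$ has coordinates $y_0,y_1,\ldots,y_d,q,q'$;
- $\Omega=\mathbb R^4$ has basis $v_0,\ldots,v_3$ and coordinates $\omega_0,\ldots,\omega_3$.

Thus $\dim X=d+19$. We set $\phi=\omega_0$.

We first define four matrices on $X$. In each case the assignments are simultaneous, and the coordinates of $Z$ that are not mentioned keep their values.

- $C_{\mathtt S}$ acts on the $W$-component by (6), clears the $\Omega$-component, and assigns
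$$(y_0,\ldots,y_d)\leftarrow(y_1,\ldots,y_d,0).$$
- $C_\sigma$, for $\sigma=\pm1$, acts on the $W$-component by (6), clears the $\Omega$-component, and assigns
$$\begin{aligned}
y_0&\leftarrow\mu y_0,& q&\leftarrow q-2\kappa\sigma y_0+\langle\theta^i(2\sigma ug+u^2)\rangle,\\
y_d&\leftarrow y_d+\langle\theta^i\sigma'u\rangle,\qquad& q'&\leftarrow q'+\langle\theta^i(2\sigma'uh+u^2)\rangle.
\end{aligned}\tag{7}$$
- $C_{\mathtt E}$ replaces the $W$-component by $(\langle f(i)\rangle-q)a$ and the $\Omega$-component by $(\langle\chi f(i)\rangle-q)v_0$. It also assigns $q\leftarrow q'$, $q'\leftarrow0$, $y_0\leftarrow0$.

The remaining letters $0$ and $1$ are called *idle*. The matrices $C_0,C_1$ vanish on $W$ and preserve $Z$. On $Z$ they clear $y_0,q,q'$ and act on $(y_1,\ldots,y_d)$ by $\Sigma$ and $\Sigma^{-1}$ respectively, where
$$\Sigma(y_1,\ldots,y_d)=(y_2,\ldots,y_d,-y_1).$$
On $\Omega$ they are given by
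$$C_0v_0=v_0,\qquad C_1v_0=\tfrac12(v_3+a),\qquad C_0v_j=0,\qquad C_1v_j=v_{j-1}\qquad(j=1,2,3).$$

A *record* is a tuple $\mathbf s=(s_1,\ldots,s_d)$ of sign strings. We read their concatenation as a binary number, lowest digit first, with $-1$ standing for the digit $0$. The *successor* of a record is obtained by adding one, discarding an overflow and keeping the lengths of the strings. Define $z(\mathbf s)\in Z$ by
$$y_i=\theta^i[s_i]\quad(1\le i\le d),\qquad q=\sum_{i=1}^d\theta^i[s_i]^2,\qquad y_0=q'=0,$$
and put
$$x(\mathbf s,\omega)=a+z(\mathbf s)+\omega v_0,\qquad |\omega|\le1.$$

A *round* is a word in the six letters which ends in $\mathtt E$ and contains no other $\mathtt E$. It is *regular* if it contains no idle letter and exactly $d$ letters $\mathtt S$. A regular round has the form $t_0\mathtt St_1\cdots\mathtt St_d\mathtt E$ with sign strings $t_i$. We call $\mathbf t=(t_1,\ldots,t_d)$ its *guess*.

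**Lemma 3.3.** *A regular round takes $x(\mathbf s,\omega)$ to*
$$x(\mathbf t',\chi)-\Delta(a+v_0),\qquad \Delta=\sum_{i=1}^d\theta^i([s_i]-[t_i])^2.\tag{8}$$
*Here $\mathbf t'=\mathbf t$ if $t_0$ contains the sign $-1$, and otherwise $\mathbf t'$ is the successor of $\mathbf t$. Also $\chi=1$ if the round contains no sign $-1$, and otherwise $\chi=0$.*

*Proof.* By (6), the signs $\sigma'$ are opposite to the signs $\sigma$ up to and including the first $-1$, and equal to them afterwards. So the signs $\sigma'$ produced along $t_1,\ldots,t_d$ form $\mathbf t'$, and the final carry is as stated.

While $t_0$ is read, $u=y_0=0$ and the $Z$-component does not change. After the $i$th letter $\mathtt S$ and $l$ further signs we have $u=\kappa\mu^l$ and $y_0=\theta^i[s_i]\mu^l$. The expressions $2\sigma ug+u^2$ and $2\sigma'uh+u^2$ are the increments of $g^2$ and $h^2$. Hence reading $t_i$ puts $\theta^i[t_i']$ into $y_d$, adds $\theta^i([t_i]^2-2[s_i][t_i])$ to $q$, and adds $\theta^i[t_i']^2$ to $q'$.

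Just before $\mathtt E$ we therefore have $q=\Delta$ and $i=d$. Applying $C_{\mathtt E}$ gives (8). ∎

### 3.5. Estimates for arbitrary products

Let $G(x)=\sup_w|\phi(C_wx)|$, where $w$ runs over all words in the six letters.

**Lemma 3.4.** *We have $G(v_j)\le1$ for all $j$. For every round $R$, every record $\mathbf s$ and $|\omega|\le1$,*
$$G(C_Rx(\mathbf s,\omega))\le\begin{cases}1-\Delta/2&\text{if $R$ is regular},\\ 1-\eta/2&\text{otherwise}.\end{cases}\tag{9}$$

*Proof.* We begin with the effect of one round. Apart from the terms $\langle\cdot\rangle$ in (7), no letter increases the $\ell^1$-norm of the $Z$-component, because $\mu+2\kappa\le1$. So for $z\in Z$,
$$C_Rz=-q(a+v_0)+z',\qquad z'\in Z,\qquad |q|+\|z'\|_1\le\|z\|_1.\tag{10}$$
Here and in (11), $q$ is taken just before $\mathtt E$.

Now apply $R$ to $x(\mathbf s,\omega)$. Idle letters at the beginning of $R$ replace the $W$-component by $\nu a$ with $|\nu|\le1/2$. The first non-idle letter clears $\Omega$, so any later idle letter makes the $W$-component zero until $\mathtt E$. Thus the terms $\langle\cdot\rangle$ in (7) contribute during at most one run of the letters $\mathtt S,\pm1$, and this run starts from $\nu a$ with $|\nu|\le1$.

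In such a run $u=0$ before the first $\mathtt S$. Along the signs following the $i$th letter $\mathtt S$ we have $u\le\kappa$, $\sum u\le2\kappa$ and $|g|,|h|\le2\kappa$. The total contribution to the $\ell^1$-norm is therefore at most
$$\sum_{i\ge1}\theta^i\,2\kappa(1+10\kappa)\le7\kappa d.$$
Also $\|z(\mathbf s)\|_1\le3\kappa d$. Since $10\kappa d=\eta/2$, we get
$$C_Rx(\mathbf s,\omega)=(\nu f(i)-q)a+(\nu\chi f(i)-q)v_0+z',\qquad |q|+\|z'\|_1\le\eta/2.\tag{11}$$
If $R$ has an idle letter, then $|\nu|\le1/2$. Otherwise $\nu=1$ and $i$ is the number of letters $\mathtt S$. So $|\nu|f(i)\le1-\eta$ for an irregular round. For a regular round, (11) shows that $\Delta\le1/4$.

Define $G_k$ in the same way as $G$, but using only words with at most $k$ letters $\mathtt E$. Then
$$G_{k+1}(x)=\max\Big\{G_0(x),\ \sup_RG_k(C_Rx)\Big\}.$$
We prove by induction that, for all $z\in Z$, all $\mathbf s$ and $|\omega|\le1$,
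$$G_k(z)\le\|z\|_1,\qquad G_k(x(\mathbf s,\omega))\le1.\tag{12}$$
In the absence of $\mathtt E$ the $\Omega$-component evolves independently of the others, and its $\ell^1$-norm does not increase. This gives (12) for $k=0$.

Assume (12) for some $k$. The record of empty strings gives $G_k(a\pm v_0)\le1$. Since $G_k$ is subadditive and absolutely homogeneous,
$$G_k(\alpha a+\alpha'v_0+z)\le\max\{|\alpha|,|\alpha'|\}+\|z\|_1.\tag{13}$$
By (10) and (13), $G_k(C_Rz)\le\|z\|_1$. By (11) and (13), $G_k(C_Rx(\mathbf s,\omega))\le1-\eta/2$ for an irregular round. For a regular round write the vector (8) as
$$(1-\Delta)\,x\Big(\mathbf t',\frac{\chi-\Delta}{1-\Delta}\Big)+\Delta\,z(\mathbf t').$$
The fraction lies in $[-1,1]$ and $\|z(\mathbf t')\|_1\le1/2$, so the value of $G_k$ is at most $1-\Delta/2$. This proves (12) for $k+1$.

Letting $k\to\infty$ gives (9), and (13) gives $G(v_0)\le1$. Every letter takes $v_j$, $j\ge1$, to $v_{j-1}$ or to zero, so $G(v_j)\le1$ as well. ∎

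Let $x_L=x(\mathbf s,0)$, where each string of $\mathbf s$ consists of $L$ signs $-1$. Put $\varepsilon_0=\frac12\theta^d\kappa^2(1-2\mu)^2$, so that $\varepsilon_L\le\eta/2\le1/4$.

**Corollary 3.5.** *For every word $w$ either $|\phi(C_wx_L)|\le1-\varepsilon_L$, or $\phi(C_wx_L)=1$ and $|w|\ge2^{dL}$. The second case occurs for some word without idle letters.*

*Proof.* Split $w$ into rounds and a tail without $\mathtt E$. As long as the rounds are regular and each guess equals the stored record, the current vector is $x(\mathbf s,\chi)$, with $\chi\in\{0,1\}$ and all strings of length $L$. If some round violates these conditions, apply (9) and (5) to the first such round. This gives $|\phi(C_wx_L)|\le1-\varepsilon_L$.

Otherwise the counter starts at zero and advances by at most one in each round. So $\chi=1$ requires at least $2^{dL}$ rounds, and that many rounds with empty $t_0$ do produce it. After the tail the value of $\phi$ is $0$ or $2^{-j}\chi$ with $j\ge0$. The statement follows. ∎

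### 3.6. Transition to a pair of matrices

Encode the four non-idle letters by binary words:
$$c(+1)=00010111,\qquad c(-1)=00011011,\qquad c(\mathtt E)=00011101,\qquad c(\mathtt S)=000100111.$$
Each code word begins with $000$, contains no other occurrence of $000$, and ends in $1$. None is a prefix of another. Hence distinct occurrences of code words in a binary word $w$ never overlap. Let $\hat w$ be the word obtained from $w$ by replacing each such occurrence with the letter it encodes.

Let $\Pi:X\to\mathbb R^{16}$ select the $W$-component and the coordinates $y_0,y_1,q,q'$. For a non-idle letter $\ell$, the matrix $C_\ell$ agrees on $\ker\Pi$ with the product $C_{c(\ell)}$ of idle matrices. There are two cases to check.

- Both matrices vanish on $\Omega$. For the product this holds because the initial $000$ is followed by one, two or three ones and then by a zero.
- On vectors supported on $y_2,\ldots,y_d$, both act as $\Sigma$ if $\ell=\mathtt S$ and as the identity otherwise. Indeed, $c(\mathtt S)$ has one more zero than it has ones, and the other code words are balanced.

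Therefore there are rational matrices $D_\ell$ with
$$C_\ell=C_{c(\ell)}+D_\ell\Pi.\tag{14}$$
So only sixteen numbers have to be remembered while a code word is being read.

Let $\mathcal P$ be the set of nonempty proper prefixes of the code words. It has $15$ elements. The space $\tilde X=X\oplus(\mathbb R^{16})^{\mathcal P}$ has dimension $d+259$, and we identify $x\in X$ with $(x,0)$. For $j=0,1$ define $B_j(x,\zeta)=(x',\zeta')$ by
$$x'=C_jx+\sum_{\ell,\,p:\ c(\ell)=pj}D_\ell\zeta_p,\qquad 
\zeta'_{p'}=\begin{cases}\zeta_p&\text{if }p'=pj,\\0&\text{if $p'$ does not end in $j$},\end{cases}\tag{15}$$
where $\zeta_p$ means $\Pi x$ when $p$ is empty.

**Lemma 3.6.** *For $x\in X$ and every binary word $w$, the $X$-component of $B_wx$ is $C_{\hat w}x$. Moreover, $B_{c(\ell)}x=C_\ell x$ for every non-idle letter $\ell$.*

*Proof.* Let $x^{(n)}$ be the $X$-component after $n$ letters. By induction, $\zeta_p$ then equals $\Pi x^{(n-|p|)}$ if the word read so far ends in $p$, and equals zero otherwise. So the sum in (15) vanishes unless a code word is completed at that step.

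Suppose that $c(\ell)$ is completed at step $n$. No other occurrence ends inside this one, so by (14)
$$x^{(n)}=(C_{c(\ell)}+D_\ell\Pi)\,x^{(n-|c(\ell)|)}=C_\ell\,x^{(n-|c(\ell)|)}.$$
This proves the first statement. The second follows because no code word ends in an element of $\mathcal P$. ∎

### 3.7. Completion of the proof of Assertions A1–A3

No code word ends in $0$. Hence $B_0$ is block triangular, with diagonal blocks $C_0$ and a nilpotent matrix. Since $\Sigma^d=-I$, the number $1$ is an algebraically simple eigenvalue of $B_0$. Its eigenvectors are given by $B_0v_0=v_0$ and $\phi B_0=\phi$. Thus the projection $x\mapsto\phi(x)v_0$ is a polynomial in $B_0$.

Consider the invariant subspaces
$$V=\operatorname{span}\{B_wv_0\},\qquad V_0=\{x\in V:\ \phi(B_wx)=0\text{ for all }w\},$$
both of which have rational bases. Let $A_0,A_1$ be the maps induced by $B_0,B_1$ on $V/V_0$. They are given by rational matrices of size $m\le d+259$. We keep the same notation for induced vectors and functionals.

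*Assertion A1.* By the definition of $V_0$, a nonzero invariant subspace of $V/V_0$ contains a vector $x$ with $\phi(x)\ne0$. It then contains $\phi(x)v_0$, and hence is the whole space. So the pair is irreducible.

Lemmas 3.4 and 3.6 give $N^*(A_wv_0)\le N^*(v_0)\le1$, so $N^*$ is finite everywhere. It is a norm by the definition of $V_0$.

*Assertion A2.* The space $V$ contains $2B_1v_0=v_3+a$. By Lemma 3.3 the round $\mathtt S^d\mathtt E$ takes this vector to $a+v_0$, which lies in $V$ by Lemma 3.6. So $V$ contains $a$ and $v_3$, and then also $v_2=B_1v_3$ and $v_1=B_1v_2$.

The products $C_{c(\ell)}$ clear the $\Omega$-component. By (14), among the matrices $D_\ell$ only $D_{\mathtt E}$ contributes to $\Omega$, and it contributes only to $\omega_0$. Thus (15) gives
$$\phi B_1=\omega_1+\phi D_{\mathtt E}\zeta_{0001110},\qquad \omega_1B_1=\omega_2,\qquad \omega_2B_1=\omega_3,\qquad \omega_3B_1=\phi/2,\qquad \omega_3B_0=0.$$
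The block $\zeta_{0001110}$ vanishes on the range of $B_1$. Hence $\phi B_1^2=\omega_2$ and $\xi=\phi B_1^3=\omega_3$, which gives the identities in A2. The equalities $\phi(B_1^jv_k)=\delta_{jk}$, for $0\le j,k\le3$, give linear independence. By Lemmas 3.4 and 3.6 we may take $x_*=v_3$.

*Assertion A3.* Apply to $a$ the regular round in which $t_0$ is empty and each of $t_1,\ldots,t_d$ consists of $L$ signs $+1$. By (8) the result is $x_L+v_0-\Delta(a+v_0)$. Therefore $x_L\in V$, and clearly $\xi(x_L)=0$. The rest of A3 follows from Corollary 3.5, Lemma 3.6 and the inequality $|w|\ge|\hat w|$.

Theorem 2.2 is proved. ∎

## 4. An upper estimate for the direct scheme

**Theorem 4.1.** *Let $\mathscr A$ be a finite irreducible set of $m\times m$ matrices, $m\ge2$. If the direct procedure is monotone, then $\rho_n^+-\rho=O(n^{-2/m})$.*

So statement (b) of Theorem 2.2 forces $m\ge\beta$. The least size of a rational pair with property (b) therefore lies between $\beta$ and $\beta+260$.

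The proof uses a geometric lemma. As in Dudley's approximation of convex bodies [6], we move boundary points outwards along normals. In this section $|\cdot|$ and $(\cdot,\cdot)$ denote the Euclidean norm and inner product.

**Lemma 4.2.** *Let $K$ be a convex body in the unit ball of $\mathbb R^m$, $m\ge2$, and let $0<\varepsilon\le1$. Suppose that $x_0,\ldots,x_n\in\partial K$, that $|u_k|\le1$, and that $(u_k,x_k-x_j)\ge\varepsilon$ whenever $j<k$. Then $n\le C_m\varepsilon^{-m/2}$.*

*Proof.* The functions
$$H_k(z)=\min_{j\le k}|z-x_j|^2-\operatorname{dist}(z,K)^2$$
are nonnegative and do not increase with $k$. Fix $k\ge1$. Let $\nu$ be an outer unit normal to $K$ at $x_k$, and let $\vartheta$ be the length of the component of $u_k$ orthogonal to $\nu$. Consider the set $U$ of points
$$z=x_k+s\nu+tu_k+y,\qquad 3\le s\le4,\quad 1\le t\le2,\quad |y|\le\sqrt\varepsilon.$$
It lies in the ball of radius $8$. It is the $\sqrt\varepsilon$-neighbourhood of a parallelogram with a unit side and area $\vartheta$, so
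$$\operatorname{vol}U\ge c_m(\vartheta+\sqrt\varepsilon)\,\varepsilon^{(m-2)/2}.$$

For $z\in U$ and $j<k$,
$$|z-x_j|^2-|z-x_k|^2=|x_k-x_j|^2+2(s\nu+tu_k+y,\,x_k-x_j)\ge2\varepsilon-|y|^2\ge\varepsilon.$$
Hence $H_{k-1}(z)\ge H_k(z)+\varepsilon$. Also $\operatorname{dist}(z,K)\ge(z-x_k,\nu)\ge0$, so $H_k(z)\le(2\vartheta+\sqrt\varepsilon)^2$. It follows that on $U$
$$\sqrt{H_{k-1}}-\sqrt{H_k}\ge\frac{\varepsilon}{4(\vartheta+\sqrt\varepsilon)}.$$

Thus the integral of $\sqrt{H_k}$ over the ball of radius $8$ drops by at least $c_m\varepsilon^{m/2}/4$ at every step. It is nonnegative, and its initial value is bounded in terms of $m$. ∎

*Proof of Theorem 4.1.* After rescaling and discarding finitely many steps, we may assume that $\rho=1$, that $N_0\le TN_0$, and that $|\cdot|\le N^*\le N_0\le EN^*$ for a Barabanov norm $N^*$ and a constant $E$.

Suppose that $\rho_n^+=(1-\varepsilon)^{-1}>1$. Choose $x$ with $N^*(x)=1$ and $T^nN_0(x)=(1-\varepsilon)Q$, where $Q=T^{n+1}N_0(x)\ge1$. Write $Q=\psi(A_{i_{n+1}}\cdots A_{i_1}x)$ with a linear functional $\psi\le N_0$, and put
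$$x_k=A_{i_k}\cdots A_{i_1}x,\qquad \psi_k=\psi A_{i_{n+1}}\cdots A_{i_{k+1}},\qquad 0\le k\le n.$$
Then $\psi_k(x_k)=Q$. For $j<k$ the number $\psi_k(x_j)$ comes from a shorter product, so
$$\psi_k(x_j)\le T^{n+1-k+j}N_0(x)\le(1-\varepsilon)Q.$$

Since $0<N^*(x_k)\le N^*(x_j)\le1$, the points $\bar x_k=x_k/N^*(x_k)$ satisfy $\psi_k(\bar x_k-\bar x_j)\ge\varepsilon$ for $j<k$. Moreover $\psi_k\le EN^*$, so the Euclidean norms of the $\psi_k$ are bounded by a constant $E'\ge1$ independent of $n$. Lemma 4.2, applied to the unit ball of $N^*$, gives $n\le C_m(E'/\varepsilon)^{m/2}$. ∎

## 5. Examples and concluding remarks

**Example 5.1.** Most of the constant $260$ is spent on the binary coding. One may omit Section 3.6 and apply Section 3.7 to the six matrices on $X$. Then $\xi$ annihilates the range of each non-idle matrix, and Sections 3.1–3.3 apply unchanged. So Theorem 2.2 holds with $m\le d+19\le\beta+20$ for a set of at most six rational matrices. Taking $4<\beta<5$, we see that max-relaxation can be asymptotically slower than linear relaxation on a fixed set of rational matrices of size at most $24$.

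**Example 5.2.** For our pair the matrix $A_0$ alone has spectral radius $\rho=1$, and $\phi$ is a leading eigenvector of its transpose. The invariant polytope construction [9] for the transposed pair, started from $\phi$, generates
$$K_n=\operatorname{conv}\{\pm\phi A_w:\ |w|\le n\}.$$
It bounds $\rho$ from above by the least $\varrho_n$ with $K_{n+1}\subseteq\varrho_nK_n$. The support function of $K_n$ is $T^n|\phi|$, which is a norm for $n\ge m$. The proof of Lemma 3.1 applies to these norms, and so does Theorem 4.1. Thus
$$cn^{-2/\beta}\le\varrho_n-1\le Cn^{-2/m},\qquad n\ge m.$$
The convergence is slow although an optimal product of length one is known from the start.

For the arithmetic, geometric and harmonic means, the lower bounds $\rho_n^-$ of the MR-procedure are slow as well. The harmonic mean is the smallest of the three, so Lemma 3.2 gives $1/\rho_n^-+1/\rho_n^+\ge2$ for $n\ge n_0$. Since $\rho_n^-\ge1/2$, it follows that $1-\rho_n^-\ge(\rho_n^+-1)/(2\rho_n^+)$.

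The pair constructed here is very special, and Theorem 2.2 says nothing about typical matrices. Statement (a) uses the maximum norm as the initial norm, and it uses both homogeneity and monotonicity of the averaging function. Optimality of the size up to an additive constant has been proved here only for statement (b). We do not know the best value of that constant for fixed pairs.
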